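# The Connectivity of Programs over Finite Algebras: Dichotomies for Congruence Modular Gate Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two solutions of a Boolean problem are adjacent if a single flip turns one into the other. For formulas and circuits over a fixed set of Boolean gates, Schwerdtfeger classified the diameter of the resulting graph and the complexity of its connectivity and $st$-connectivity problems.

We give such a classification for gates on an arbitrary finite domain, provided they generate a congruence modular variety. This covers groups, rings, quasigroups, lattices and all their expansions. The inputs are Boolean and enter through instructions, as in Barrington's programs, and one output value is prescribed. Either both problems are in P and the diameter is $O(n^2)$, or both are PSPACE-complete and the diameter can be $2^{\Omega(n)}$. The boundary is explicit and is the same for formulas and circuits. A finite group is on the easy side exactly when its commutator subgroup has at most two elements. Both problems are already PSPACE-complete for one quadratic congruence modulo 3. For variables ranging over the whole domain, and under the same assumption on the gates, $st$-connectivity is in P for abelian algebras, and is otherwise PSPACE-complete for a fixed number of equations that depends on the gates.

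## 1 Introduction

How does the language in which a problem is written constrain the shape of its solution space? Gopalan, Kolaitis, Maneva and Papadimitriou [GKMP09] answered this question for Boolean constraint satisfaction. Schwerdtfeger [Sch13] answered it for formulas and circuits built from a finite set $B$ of Boolean gates. If the gates are all monotone, all affine or all 0-separating, then the diameter is linear and the connectivity problems are in P. For every other $B$, the diameter can be exponential and the problems are PSPACE-complete. That paper closes by pointing to larger domains.

Its method does not extend to them, for two reasons. First, it inspects Post's lattice, whereas three elements already carry uncountably many clones. Second, its hardness proofs write a whole CNF-formula with the available gates. Over a nilpotent group, for example, there is no way to express long conjunctions [BST90].

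The satisfiability problem for multi-valued gates has been studied extensively, first over groups and monoids [GR02, BMM+00] and then over finite algebras in congruence modular varieties [IK22]. A standard model is the *program* [Bar89, BST90, IKK25], in which each input gate reads a Boolean variable and produces one of two domain elements. Over a group, this is a permutation branching program. Program satisfiability is in P for all nilpotent groups. Its classification for congruence modular algebras [IKK25] rests on two unproved hypotheses, the randomized Exponential Time Hypothesis and the Constant Degree Hypothesis. We know of no earlier classification of connectivity in this model. For the reconfiguration of constraint satisfaction problems, an algebraic approach was begun by Kimura [Kim25].

We show that connectivity has an unconditional dichotomy for programs with one prescribed output value over any finite algebra in a congruence modular variety (Theorem 8). The boundary is very different from the one for satisfiability. The quaternion group $Q_8$ is easy, while the nilpotent groups $Q_8\times Q_8$ and the Heisenberg group of order 27 are hard. There is also a regime absent from [GKMP09] and [Sch13], in which the worst-case diameter is $\Theta(n^2)$. Note that instructions provide constants and negated inputs, so on two elements our model is coarser than that of [Sch13].

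The proof reduces the problem to a single polynomial equation of low degree (Theorem 10). Such an equation cannot express a long conjunction, but it can enforce one along a path, because each step tests only one derivative. This gives hardness of $st$-connectivity. For global connectivity we must also control all the unintended solutions, and we construct networks that join them into one component. On the easy side we meet groups generated by transvections over $\mathbb F_2$. Section 5 treats variables that range over the whole domain.

**Definition 1.** The *solution graph* of a set $R\subseteq\{0,1\}^n$ is the subgraph of the hypercube induced by $R$. The empty graph counts as connected. The *diameter* is the largest distance between two vertices of the same component.

For a finite abelian group $H$, an *$H$-polynomial* of degree at most $d$ is a function $f(x)=\sum_{|S|\le d}h_S\prod_{i\in S}x_i$ on $\{0,1\}^n$, with $h_S\in H$. We write $G(f)$ for the solution graph of $f=0$, and $G(\phi)$ for that of a propositional formula $\phi$.

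## 2 CNF-Formulas and Their Connectivity

Our hardness proofs start from the following result.

**Lemma 2** ([GKMP09, Lemma 3.6]; see [Sch13, Section 2]). *For every language $L\in\mathrm{PSPACE}$, there is a polynomial-time map from words to 3-CNF-formulas $\phi$ with two solutions $s,t$, with the following property. For words in $L$, the graph $G(\phi)$ is connected. For other words, $s$ and $t$ lie in different components.*

We always delete tautological clauses. Then, for any two adjacent solutions, each clause has a literal that is true in both.

A *marked formula* is a formula together with a solution $s$ and a variable $x_0$. It is *positive* if every solution is connected to one with $x_0=1$. It is *negative* if $s$ is not connected to such a solution. In Lemma 2, add a variable $x_0$ with the clauses $x_0\to(x_i=t_i)$, and extend $s$ by $x_0=0$. This shows that distinguishing positive from negative marked 3-CNF-formulas is PSPACE-hard.

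We also need a linear-size version of the doubling construction in [GKMP09, Lemma 3.7].

**Lemma 3.** *For every $k\ge1$, there is a marked 3-CNF-formula with $O(k)$ variables and clauses in which a solution with $x_0=1$ can be reached from $s$, but not in fewer than $2^k$ steps.*

*Proof.* We construct $\phi_k$ with literals $\lambda_k,\lambda'_k$ such that some path leads from a solution satisfying $\lambda_k$ to one satisfying $\lambda'_k$, and every such path has length at least $2^k$. Let $\phi_0$ have one variable $p$ and no clauses, with $\lambda_0=\bar p$ and $\lambda_0'=p$.

For $\phi_{k+1}$, add new variables $p_1,\dots,p_4$, the implications $p_{j+1}\to p_j$, and
$$(p_1\vee\lambda_k)\wedge(\bar p_2\vee p_3\vee\lambda'_k)\wedge(\bar p_4\vee\lambda_k).$$
Put $\lambda_{k+1}=\bar p_1$ and $\lambda'_{k+1}=p_4$. The new variables must pass through $0000,1000,1100,1110,1111$. The first, third and fifth of these states require $\lambda_k$, $\lambda_k'$ and $\lambda_k$, and the other two require nothing. So a path exists, and the lower bound doubles. Finally, let $x_0=\lambda'_k$ and let $s$ be the start of such a path. ∎

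Next we make sure that a flip affects few constraints. Given a 3-CNF-formula $\phi$, repeat literals so that every clause has exactly three. For each literal $\lambda$ and its $j$-th occurrence, introduce variables $y_j,u_j,v_j$, with

- implications of the *first kind*, $y_1\to\lambda$ and $y_{j+1}\to y_j$;
- implications of the *second kind*, $u_j\to y_j$ and $v_j\to u_j$.

Replace each clause by a *triple constraint* on the three variables $v_j$ of its occurrences. We obtain $\phi^\vee$ if this constraint is the disjunction, and $\phi^{\neq}$ if it is "not all equal".

**Lemma 4.** *Let $\psi$ be $\phi^\vee$ or $\phi^{\neq}$.*

1. *Projection maps the solutions of $\psi$ onto those of $\phi$, induces a bijection between components, and does not increase distances.*
2. *A flip in a solution of $\psi$ violates at most one constraint, with two exceptions. Lowering $y_j$ may violate both $y_{j+1}\to y_j$ and $u_j\to y_j$. In $\phi^{\neq}$, raising $v_j$ may violate both $v_j\to u_j$ and its triple constraint.*

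*Proof.* Part 2 is read off from the constraints.

For part 1, every triple contains a 1, so projections satisfy $\phi$. Over a fixed solution of $\phi$, the variables belonging to false literals are 0. For the true literals we can raise all $y_j$ in order, and then all $u_j$. Each triple now varies independently over the nonzero vectors supported on true literals, excluding $111$ for $\phi^{\ne}$. This set is nonempty and connected, so the fiber is too.

For an edge of $G(\phi)$, choose in each clause one occurrence that is true at both ends. Set its $v_j$ to 1, set all $y_j,u_j$ of literals true at both ends to 1, and set the remaining new variables to 0. This lifts the edge. ∎

Solutions of $\phi$ are easily extended to $\psi$. Hence Lemmas 2 and 3 and the hardness of marked formulas carry over to $\phi^\vee$ and $\phi^{\ne}$.

## 3 Circuits, Formulas, and Commutators

Let $B$ be a finite set of operations on a finite set $D$, and let $\mathbf A=(D,B)$. A *polynomial operation* is an operation built from $B$, variables and constants.

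An *instruction* $(x_i,a,b)$, with $a,b\in D$, has value $a$ if $x_i=0$ and value $b$ if $x_i=1$. A *$B$-program* is a circuit with gates from $B$, one output, and instructions as input gates. It is a *formula* if the circuit is a tree. We call a function $\{0,1\}^n\to D$ *$B$-computable* if some program computes it. These functions are closed under polynomial operations and under substituting literals or constants for variables.

For congruences $\alpha,\beta$ of $\mathbf A$, the equation $[\alpha,\beta]=0$ means that the *term condition*
$$t(\mathbf a,\mathbf c)=t(\mathbf a,\mathbf d)\ \Longrightarrow\ t(\mathbf b,\mathbf c)=t(\mathbf b,\mathbf d)$$
holds for all polynomial operations $t$ and all tuples $\mathbf a\,\alpha\,\mathbf b$ and $\mathbf c\,\beta\,\mathbf d$. A congruence $\alpha$ is *abelian* if $[\alpha,\alpha]=0$. The algebra is abelian if its full congruence $1$ is abelian.

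From now on we assume that $\mathbf A$ generates a *congruence modular variety*, that is, all algebras in this variety have modular congruence lattices. We use the assumption only through the following known facts.

**Proposition 5** ([HM88, Lemma 4.17, Theorems 7.2 and 8.5], [FM87, Chapters 4–6]; see also [IKK25, Section 2]). *One of the following holds.*

- *(Lattice case.) There are distinct elements $0,1\in D$, a unary polynomial operation $e$ with image $\{0,1\}$ that fixes both, and polynomial operations acting on $\{0,1\}$ as $\wedge$ and $\vee$.*
- *(Solvable case.) There is a polynomial operation $m$ with $m(x,y,y)=x=m(y,y,x)$. All minimal congruences and all simple quotients of $\mathbf A$ are abelian.*

*In the solvable case, each class of an abelian congruence of $\mathbf A$, or of a quotient, is an abelian group with $m(x,y,z)=x-y+z$. Any element of the class can serve as zero. The relation $[\alpha,\beta]=0$ is symmetric, and for each $\alpha$ there is a largest congruence $\alpha^*$ with $[\alpha,\alpha^*]=0$.*

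The boundary of our dichotomy depends on which short conjunctions can be computed.

**Definition 6.** Let $\mathrm{AND}_k^{a,b}:\{0,1\}^k\to D$ take the value $b$ at $(1,\dots,1)$ and the value $a$ elsewhere. Put
$$\theta_k=\{(a,b):\mathrm{AND}_k^{a,b}\text{ is }B\text{-computable}\}.$$
We call $\theta_k$ *trivial* if it is the equality relation.

Clearly $\theta_3\subseteq\theta_2$, and in the lattice case $\theta_3$ is nontrivial. Both relations can be computed in polynomial time from the operation tables, by generating a subalgebra of $\mathbf A^8$. In the solvable case they are the commutators $[1,1]$ and $[1,1,1]$, and the next lemma is known in that language [AM10, Opr16]. We include its short proof.

**Lemma 7.** *In the solvable case the following hold.*

1. *Each $\theta_k$ is a congruence.*
2. *If two $k$-ary $B$-computable functions $f,g$ agree outside one point $p$, then $f(p)\,\theta_k\,g(p)$.*
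3. *If $g$ is binary and $B$-computable and $g(0,0)\,\theta_2\,g(1,0)$, then $g(0,1)\,\theta_2\,g(1,1)$.*
4. *If $\theta_3$ is trivial, then $\theta_2$ is abelian.*

*Proof.* 1. The relation $\theta_k$ is reflexive and closed under polynomial operations. Closure under $m$ makes it symmetric and transitive.

2. Negate variables so that $p=(1,\dots,1)$. Then $m(g,f,f(p))=\mathrm{AND}_k^{f(p),g(p)}$.

3. Apply part 2 to $g(x,y)$ and $m(g(x,0),g(0,0),g(0,y))$. Modulo $\theta_2$, this gives $g(1,1)\equiv m(g(1,0),g(0,0),g(0,1))\equiv g(0,1)$.

4. Let $\mathbf a\,\theta_2\,\mathbf b$ and $t(\mathbf a,\mathbf c)=t(\mathbf a,\mathbf d)$. Substitute the functions $\mathrm{AND}_2^{a_i,b_i}(x,y)$ and the instructions $(z,c_j,d_j)$ into $t$, obtaining $g(x,y,z)$. It agrees with $g(x,y,0)$ outside $(1,1,1)$. By part 2, $t(\mathbf b,\mathbf c)=t(\mathbf b,\mathbf d)$. ∎

In particular, $\theta_2$ is trivial iff $\mathbf A$ is abelian. One direction follows from part 3. For the other, a program for $\mathrm{AND}_2^{a,b}$ with $a\ne b$ violates the term condition.

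## 4 Computational and Structural Dichotomies for Programs

For a program $P$ and $c\in D$, let $G(P,c)$ be the solution graph of $P(x)=c$. We study two problems:

- $\mathrm{Conn}(B)$: given $P$ and $c$, decide whether $G(P,c)$ is connected.
- $st\text{-}\mathrm{Conn}(B)$: given also two solutions, decide whether they lie in the same component.

**Theorem 8.** *Let $B$ be a finite set of operations on a finite set $D$ such that $(D,B)$ generates a congruence modular variety.*

1. *Suppose that $\theta_3$ is trivial and that for each $a$ there is at most one $b\ne a$ with $(a,b)\in\theta_2$. Then*
   - *both problems are in P, for circuits and for formulas;*
   - *the largest diameter on $n$ variables is $n$ if $\theta_2$ is trivial, and $\Theta(n^2)$ otherwise.*
2. *Otherwise,*
   - *both problems are PSPACE-complete, for circuits and for formulas;*
   - *there are formulas of polynomial size with diameter $2^{\Omega(n)}$.*

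**Corollary 9.** *For programs over a finite group $G$, both problems are in P if the commutator subgroup $G'$ has order at most 2. Otherwise both are PSPACE-complete.*

*Proof.* The commutator of $(x,1,a)$ and $(y,1,b)$ is $\mathrm{AND}_2^{1,[a,b]}$. Conversely, every binary program $g$ satisfies $g(0,0)g(1,1)=g(0,1)g(1,0)$ modulo $G'$. So the classes of $\theta_2$ are the cosets of $G'$.

It remains to show that $\theta_3$ is trivial when $G'=\{1,z\}$ has order 2. Then $z$ is central, and any program can be collected into the form $g_0g_1^{x_1}\cdots g_n^{x_n}z^{q(x)}$ with $q$ of degree at most 2. If all its values lie in $G'$, then so do all $g_i$. It therefore cannot equal $z^{x_1x_2x_3}$. ∎

The core of Theorem 8 is the following statement about a single equation.

**Theorem 10.** *Fix a nontrivial finite abelian group $H$ and $d\geq1$, and consider the graphs $G(f)$ of $H$-polynomials of degree at most $d$. If $d=1$, or if $d=2$ and $|H|=2$, then connectivity and $st$-connectivity are in P and the diameter is $O(n^2)$. Otherwise both problems are PSPACE-complete and the diameter can be $2^{\Omega(n)}$.*

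We prove the two theorems together.

### 4.1 The Easy Side

We begin with a quadratic function $f=\sum_{i<j}a_{ij}x_ix_j+\sum_i b_ix_i+c$ over $\mathbb F_2$. Its components turn out to be orbits of a group generated by symplectic transvections. These orbits were classified by Janssen [Jan83], Brown and Humphries [BH86], Shapiro, Shapiro, Vainshtein and Zelevinsky [SSVZ00], and Seven [Sev05]. The distinction according to the presence of $E_6$ comes from that work; for the description of the other case by line graphs, see also Cuypers [Cuy21]. Since we need algorithms and bounds on path lengths, we give a direct proof.

Let $\Gamma(f)$ be the graph on $\mathbb F_2^n$ whose edges are the flips that preserve $f$. Let $I$ be the graph on the variables with an edge $ij$ whenever $a_{ij}=1$. The components of $I$ split $f-c$ into a sum of *blocks* $f_j$ on disjoint variables, and $\Gamma(f)$ is the Cartesian product of the graphs $\Gamma(f_j)$. Blocks with one variable are trivial. Through Lemma 14, we therefore assume that $I$ is connected and $n\ge2$.

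Let $U=\mathbb F_2^n$ have basis $e_1,\dots,e_n$, and let $V=U\oplus\mathbb F_2e_0$. Define an alternating form by $\langle e_i,e_j\rangle=a_{ij}$ and $\langle e_0,e_i\rangle=b_i+1$. Let $q$ be the quadratic form with this polarization, with $q(e_0)=c$ and $q(e_i)=1$ for $i\ge1$. Then $q(e_0+x)=f(x)$, and we identify $x$ with the *point* $e_0+x$.

If $d\in U$ and $q(d)=1$, the transvection
$$T_d(v)=v+\langle v,d\rangle d$$
preserves $q$. It moves $v$ exactly when $q(v+d)=q(v)$. Thus the edges of $\Gamma(f)$ are the nontrivial moves of the *generators* $T_{e_1},\dots,T_{e_n}$.

A *short root* is a vector $d=g(e_i)$, where $i\ge1$ and $g$ is a product of $O(n)$ generators. The implied constants below are absolute. Since $T_d=gT_{e_i}g^{-1}$, applying $T_d$ to a point takes $O(n)$ steps in $\Gamma(f)$.

A *model* of a set $J$ of variables is a connected loopless multigraph with edge set $J$ and $N\ge3$ vertices, in which edges $i$ and $j$ have $\langle e_i,e_j\rangle$ common endpoints modulo 2. Let $U_J$ be the span of these edges, and let $\partial:U_J\to\mathbb F_2^N$ be the boundary map. Then $\langle d,d'\rangle=\partial d\cdot\partial d'$. A linear functional on $U_J$ is a *cut* if it has the form $d\mapsto X\cdot\partial d$ for a vertex set $X$. Equivalently, it vanishes on $\ker\partial$.

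**Lemma 11.** *In a model, every $d\in U_J$ with $|\partial d|=2$ is a short root.*

*Proof.* Let $\partial d=\{a,b\}$. Take the edges of $d$ once and all other edges twice. An Euler trail gives a walk from $a$ to $b$ with at most $2n$ edges and with sum $d$. Starting from its first edge, we generate the partial sums of the walk that end away from $a$.

Let $d'$ be such a sum, ending at $v$, and let $g$ be the next edge. If $g$ does not lead to $a$, then $T_g(d')=d'+g$. Otherwise $g$ is followed by an edge $g'$ from $a$ to some vertex $v'$.

- If $v'\ne v$, then $T_gT_{g'}(d')=d'+g+g'$.
- If $v'=v$, choose an edge $h$ with exactly one endpoint in $\{a,v\}$. It exists because the model is connected and $N\ge3$. Then $T_hT_{g'}T_gT_h(d')=d'+g+g'$.

In total we use at most $4n$ generators. ∎

Six vectors *form an $E_6$* if the pairs with product 1 form a path on five vertices with a sixth vertex attached to the middle.

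**Lemma 12.** *In polynomial time we can either find a model of all variables, or conclude that six short roots form an $E_6$.*

*Proof.* Order the variables so that every initial segment is connected in $I$. The first two have a path as a model. We extend the model one variable at a time, keeping $N=3$ or $N\ge5$. Let $e$ be the next basis vector, and let $\sigma=\langle e,\cdot\rangle$, a nonzero functional on $U_J$.

*Case 1: $\sigma$ is the cut of a set $X$.* We may replace $X$ by its complement. If we can arrange $|X|=2$, which is always possible for $N=3$, add $e$ with endpoints $X$. Otherwise, if we can arrange $|X|=1$, let $e$ join this vertex to a new vertex. In the remaining case, name three vertices of $X$ as $1,2,3$ and three outside as $4,5,6$. By Lemma 11 there are short roots with boundaries $12,23,34,45,56$. With $e$ they form an $E_6$.

*Case 2: $\sigma$ is not a cut and $N\ge5$.* Adding elements of $\ker\partial$, we can prescribe both the two-element boundary and the $\sigma$-value of a short root. Choose roots with boundaries $12,23,34,45$ and value 0, and another with boundary $12$ and value 1. With $e$ they form an $E_6$.

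*Case 3: $\sigma$ is not a cut and $N=3$.* Add a vertex 4. For each edge with $\sigma$-value 1, replace its pair of endpoints by the complementary pair in $\{1,2,3,4\}$. This preserves all intersection parities, and $\sigma$ becomes the cut of $\{4\}$. Add $e$ as the edge $45$. No vertex $k\le3$ is isolated, since otherwise $\sigma$ would have been the cut of $\{k\}$ before. The variables used so far are connected in $I$, so we have a model with $N=5$. ∎

**Lemma 13.** *If six short roots form an $E_6$, then any two non-isolated points with the same value of $q$ are at distance $O(n^2)$.*

*Proof.* The six roots span a nondegenerate space $W$ of dimension 6, so $V=W\oplus W^\perp$. Their transvections fix $W^\perp$. On $W\setminus\{0\}$, the orbits of the group they generate are the two level sets of $q$ [Sev05, Theorem 3.3]. As $|W|=64$, a bounded number of these transvections suffices to move within an orbit.

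For each $i$, take a shortest path in $I$ from $i$ to the nonempty set $\{j:e_j\notin W^\perp\}$. Let $p_i$ be the sum of its basis vectors. The path is induced, so $p_i$ is a short root. By induction on the path length, the $p_i$ span $U$. Write $p_i=w_i+u_i$ with $w_i\in W$ and $u_i\in W^\perp$. Then $w_i\neq0$, and the $u_i$ span $U\cap W^\perp$. Moreover, $w'+u_i$ is a short root for every nonzero $w'\in W$ with $q(w')=q(w_i)$.

A non-isolated point is moved by some $T_{p_i}$. We may therefore assume that both given points have a nonzero component in $W$.

Consider a point $w+u$ with $0\ne w\in W$ and $u\in W^\perp$. For any $i$, there is $w'\in W\setminus\{0,w\}$ with
$$q(w')=q(w_i),\qquad\langle w,w'\rangle=1+\langle u,u_i\rangle.$$
Indeed, the character sums over $W$ of $q$ and $q+\langle w,\cdot\rangle$ are $\pm8$, and that of $\langle w,\cdot\rangle$ is 0. So the two equations have at least $(64-16)/4=12$ solutions. The transvection $T_{w'+u_i}$ adds $u_i$ to $u$ and keeps the $W$-component nonzero.

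After at most $n$ such moves, the two points have the same component in $W^\perp$. Their $W$-components are then nonzero with equal values of $q$, and the six transvections finish the path. ∎

**Lemma 14.** *Suppose all variables have a model, and let $\sigma=\langle e_0,\cdot\rangle$ on $U$.*

1. *If $\sigma$ is not a cut, any two points with the same value of $q$ are at distance $O(n^2)$.*
2. *If $\sigma$ is the cut of $X$, put $Y(x)=X+\partial x$. Then $|Y|$ is constant on components, and a point is isolated iff $|Y|\in\{0,N\}$. Any two non-isolated points with the same $|Y|$ are at distance $O(n^2)$.*

*Proof.* Let $v,v'$ be the two points, and note that $N\le n+1$.

1. Take $z\in\ker\partial$ with $\sigma(z)=1$. Every point has product 1 with $z$. So if $|\partial d|=2$, one of $T_d,T_{d+z}$ moves the current point. With at most $N$ such moves, we arrange that $|\partial(v+v')|=2$. Then $v+v'$ is a short root, and $T_{v+v'}(v)=v'$ because $q(v)=q(v')$.

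2. We have $\langle v,d\rangle=Y(v)\cdot\partial d$. So if $|\partial d|=2$, then $T_d$ moves $v$ iff exactly one vertex of $\partial d$ lies in $Y(v)$, and it exchanges that vertex for the other. This proves the first two claims. With at most $N$ exchanges, we arrange that $Y(v)$ and $Y(v')$ differ by exactly one exchange. Then $v+v'$ is a short root and $T_{v+v'}(v)=v'$. ∎

**Proposition 15.** *For quadratic polynomials over $\mathbb F_2$, connectivity and $st$-connectivity are in P. The largest diameter is $\Theta(n^2)$.*

*Proof.* Apply Lemmas 12–14 to each block. This decides $st$-connectivity and gives the upper bound on the diameter.

For connectivity, discard the variables on which $f$ does not depend. If at least two blocks remain, the first block takes both values on $G(f)$. It is constant on components, so $G(f)$ is disconnected. If at most two variables remain, use brute force.

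Otherwise $I$ is connected, and $f$ has at least $2^{n-2}\ge2$ zeros. The isolated points are the solutions of a linear system. By parametrizing them we can test whether $f$ has an isolated zero, since a multilinear polynomial over $\mathbb F_2$ has a zero unless it is the constant 1. If there is an isolated zero, $G(f)$ is disconnected. If there is none, $G(f)$ is connected in the situations of Lemma 13 and Lemma 14(1). In Lemma 14(2), $Y$ ranges over all sets with $|Y|\equiv|X|\pmod 2$. We evaluate $f$ at one point for each such size strictly between $0$ and $N$, and thereby count the components.

For the lower bound, take a path with $n$ edges as the model. Choose the $b_i$ so that $X$ consists of its first $\lfloor(n+1)/2\rfloor$ vertices, and put $c=0$. Each flip moves one element of $Y$ by one position. Moving $Y$ to the other end is possible by Lemma 14, and it takes at least $\lfloor(n+1)^2/4\rfloor$ flips. ∎

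**Lemma 16.** *Part 1 of Theorem 8 holds.*

*Proof.* Since $\theta_3$ is trivial, we are in the solvable case. By Lemma 7, $\theta_2$ is an abelian congruence, and its classes have size at most 2. Let $f$ be the function computed by the given program.

Call a set of variables *neutral* if changing all of them from 0 to 1 preserves the $\theta_2$-class of $f$. This does not depend on the values of the other variables. To see this, substitute $x$ for the variables in the set, interpolate between two assignments of the others by constants and literals of $y$, and apply Lemma 7(3).

*Step 1: $st$-connectivity and diameter.* Non-neutral variables cannot change along a path. Once they are fixed, $f$ takes its values in a single class. If that class is a singleton, $f$ is constant. In particular, all components are subcubes when $\theta_2$ is trivial.

Identify a two-element class with $\mathbb F_2$. The $B$-computable functions into it are closed under addition and contain all monomials of degree at most 2. They contain no function of higher degree. Otherwise, take an inclusion-minimal monomial of degree at least 3 in such a function, set all other variables to 0, and subtract the quadratic part. This isolates the monomial and makes $\theta_3$ nontrivial.

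So the $B$-computable functions into the class are exactly the polynomials of degree at most 2. Their coefficients can be found with $O(n^2)$ evaluations. Proposition 15 now gives the algorithm and both diameter bounds.

*Step 2: connectivity.* We claim that if $f=c$ has a solution, then it has one of weight less than $3|D|$. Arguments of this type are familiar for nilpotent groups [GR02].

Take a solution of minimum weight, and fix the variables outside its support to 0. The all-one vector is then the only solution. If we lower any $|D|$ variables one after another, two of the $|D|+1$ values of $f$ coincide. So these variables contain a nonempty neutral set. If the weight is at least $3|D|$, there are three disjoint nonempty neutral sets. Identify each with one variable and set the rest to 1. The resulting ternary function stays in the class of $c$ and equals $c$ only at $(1,1,1)$. It is therefore $\mathrm{AND}_3^{c',c}$ with $c'\ne c$, a contradiction.

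Satisfiability is thus in P, also after fixing a variable. If there is no solution, the graph is connected. If some non-neutral variable takes both values in solutions, the graph is disconnected. Otherwise we fix the non-neutral variables to their only possible values and apply Step 1 and Proposition 15. ∎

The easy cases of Theorem 10 are Proposition 15 and, for $d=1$, Lemma 16 applied to the group $H$.

### 4.2 The Hard Side

All our problems are in PSPACE by Savitch's theorem, as in [GKMP09]. We first reduce to polynomials.

**Lemma 17.** *The hard cases of Theorem 10 imply part 2 of Theorem 8.*

*Proof.* As in [Sch13], we arrange long conjunctions and sums as balanced trees. Replacing each node by a fixed $B$-formula keeps the depth logarithmic, and hence the size polynomial.

In the lattice case this expresses every CNF-formula, and Lemmas 2 and 3 apply.

In the solvable case, suppose first that $\theta_3$ is nontrivial. Let $H$ be a nontrivial class of a minimal congruence contained in $\theta_3$, and put $d=3$. If $\theta_3$ is trivial, let $H$ be a class of $\theta_2$ with at least three elements, and put $d=2$.

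By Proposition 5 and Lemma 7, $H$ is an abelian group with some zero $o$ and addition $m(x,o,y)$. For every $h\in H$ we have $(o,h)\in\theta_d$. So each monomial of degree at most $d$ has a formula of constant size, and every $H$-polynomial of degree at most $d$ can be converted into a formula in polynomial time. ∎

We may pass to a subgroup of $H$, so two cases remain.

- **Cubic case:** $H=\mathbb F_2$ and $d=3$. Here we use $\psi=\phi^\vee$.
- **Quadratic case:** $H=\mathbb Z_r$ with $r\ge3$, or $H=\mathbb Z_2^2$, and $d=2$. Here we use $\psi=\phi^{\ne}$. We fix $h_1,h_2\in H$ such that $h_1$, $h_2$ and $h_1+h_2$ are all nonzero.

Bounded-degree systems like $\psi$ are standard sources of hardness in reconfiguration [HD05, CDE+18]. The next lemma compresses them into one equation.

**Lemma 18.** *In both cases we can construct in polynomial time an $H$-polynomial $E$ of degree at most $d$ such that every component of $G(\psi)$ is a component of $G(E)$. Hence $st$-connectivity is PSPACE-hard, and the diameter can be $2^{\Omega(n)}$.*

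*Proof.* Let $g_C$ be the 0/1 indicator that the constraint $C$ is violated. It is cubic for a ternary disjunction and quadratic for an implication. For "not all equal" it is the quadratic
$$1-v_1-v_2-v_3+v_1v_2+v_1v_3+v_2v_3.$$

In the quadratic case, let $E$ be the weighted sum of the $g_C$, with weight $h_2$ for implications of the second kind and $h_1$ for all other constraints. In the cubic case, let
$$E=\sum_Cg_C+\sum y_{j+1}u_j(1+y_j),$$
where the second sum runs over all literals and all $j$ for which $y_{j+1}$ exists.

Then $E$ vanishes on the solutions of $\psi$. By Lemma 4(2), its value at an adjacent non-solution is $h_1$, $h_2$ or $h_1+h_2$ in the quadratic case, and 1 in the cubic case. The consequences follow from Lemmas 2–4. ∎

The polynomial $E$ has many other zeros, so Lemma 18 does not settle global connectivity. We first build a tool that lets us work on a whole cube and prescribe only which flips are allowed.

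The *field* of a variable $\xi_i$ in a polynomial $F$ is $F|_{\xi_i=1}-F|_{\xi_i=0}$. For a polynomial of the form
$$F(\xi,w)=F_0(\xi)+\sum_jw_jF_j(\xi),$$
let $\Lambda(F)$ be the following graph on *all* assignments to $\xi$: the variable $\xi_i$ may be flipped iff its field vanishes for some $w$.

**Lemma 19.** *In both cases, from such an $F$ of degree at most $d$ we can construct in polynomial time an $H$-polynomial $f$ of degree at most $d$ such that $G(f)$ is connected iff $\Lambda(F)$ is connected.*

*Proof.* Add dummy variables so that there are at least four $w_j$. Let $g,g'$ generate $H$, possibly with $g=g'$. Put $a_{jk}=g$ if $|j-k|=1$, and $a_{jk}=g'$ if $|j-k|>1$. The pairs of each kind form a connected graph on the indices.

A *register* is a sum $\sum_{h\ne0}h\rho_h$ in fresh Boolean variables $\rho_h$. It takes every value in $H$. With two registers $S_j,S_j'$ for each $j$, let
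$$f=F+\sum_{j<k}a_{jk}w_jw_k+\sum_j\bigl(w_jS_j+(1-w_j)S'_j\bigr).$$
For each $j$, one register is *active*. The other does not affect $f$ and can be changed freely. Every pair $(\xi,w)$ extends to a zero of $f$. So the fibers over two assignments to $\xi$ are joined by an edge exactly when these assignments are adjacent in $\Lambda(F)$. It remains to show that each fiber is connected.

We can always flip $w_j$, after loading its inactive register with the value that keeps $f=0$. Given two zeros in one fiber, we may thus assume that they have the same $w$. Their active values then have the same sum.

Flipping $w_j,w_k,w_j,w_k$ in this order restores $w$ and transfers $\pm a_{jk}$ from the $j$-th active value to the $k$-th. By the choice of the $a_{jk}$, such transfers can make all active values agree. Flipping a single $w_j$ twice then replaces the contents of its active register by any contents of the same value. Finally, we adjust the inactive registers. ∎

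Now let $\psi$ be marked by $s$ and $x_0$, and write $x$ for all its variables. We add auxiliary variables that stay frozen at 0 as long as $x$ is a solution with $x_0=0$. From states that do not have this form, one will be able to raise a master variable $\alpha$, which releases all other variables.

**Lemma 20.** *Connectivity is PSPACE-hard for cubic polynomials over $\mathbb F_2$.*

*Proof.* Let $C$ range over the implications of $\psi$ and one extra index $0$, with $g_0=x_0$. Put
$$F=E+\sum_Cz_C(1+g_C)+p+\alpha+\alpha\Bigl(p\sum_ix_i+w_pp+\sum_Cw_Cz_C\Bigr),$$
and $\xi=(x,z,p,\alpha)$. This polynomial is cubic, and its fields are as follows.

| Variable | Field |
|---|---|
| $z_C$ | $1+g_C+\alpha w_C$ |
| $p$ | $1+\alpha(\sum_ix_i+w_p)$ |
| $\alpha$ | $1+p(\sum_ix_i+w_p)+\sum_Cw_Cz_C$ |
| $x_i$ | $\alpha p$ plus its field in $E+\sum_Cz_Cg_C$ |

Suppose $\psi$ is negative. Consider the states with $z=0$, $p=\alpha=0$, and $x$ in the component of $s$. All $g_C$ vanish there, so the auxiliary variables are frozen. By Lemma 18, $x$ stays in its component. Hence $\Lambda(F)$ is disconnected.

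Suppose $\psi$ is positive. When $\alpha=1$, the variables $p$ and $z_C$ can be flipped freely, and each $x_i$ can be flipped after setting $p$ suitably. So all states with $\alpha=1$ are connected. We show that every state reaches one of them.

If $p=1$ or some $z_C=1$, we can raise $\alpha$. So assume all auxiliary variables are 0. It suffices to reach a state with some $g_C=1$, since $z_C$ can then be raised. If $x$ satisfies $\psi$, we walk to $x_0=1$. If $x$ violates an implication, we are done. Otherwise some triple is $000$; let $v_j$ belong to it. Lower $u_j$ if necessary, which does not change $E$. Then raise $v_j$. This repairs the triple and violates $v_j\to u_j$, so it also preserves $E$.

Thus $\Lambda(F)$ is connected, and Lemma 19 completes the reduction. ∎

In degree 2, we need variables with the opposite flipping rule. Let $Q$ be a quadratic $H$-polynomial whose variables are labeled *hard* or *soft*. Let $\Delta(Q)$ be the graph on all assignments in which a hard variable may be flipped iff its field is zero, and a soft variable iff its field is nonzero.

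**Lemma 21.** *In the quadratic case, suppose we are given $Q$ and, for each soft variable, a nonzero value that its field attains. Then we can construct in polynomial time a quadratic $F$ such that $\Lambda(F)$ is connected iff $\Delta(Q)$ is connected.*

*Proof.* For $H=\mathbb Z_r$, add the term $\xi_i(1+w_{i,1}+\dots+w_{i,r-2})$ for each soft variable $\xi_i$. The bracket ranges over the nonzero elements, so $\Lambda(F)=\Delta(Q)$.

For $H=\mathbb Z_2^2$, replace each soft variable $\xi_i$ by $\xi_i'\oplus\xi_i''$. Since $2H=0$, this preserves the degree. Let $k$ be the given value of the field of $\xi_i$, and let $k',k''$ be the other nonzero elements. Add
$$\xi'_i(k+w_i'k')+\xi_i''(k+w_i''k'').$$
Now $\xi'_i$ may be flipped iff the field of $\xi_i$ lies in $\{k,k''\}$, and $\xi_i''$ iff it lies in $\{k,k'\}$. So $\Lambda(F)$ projects onto $\Delta(Q)$, and every path lifts from every preimage of its start.

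If $\Delta(Q)$ is connected, we can walk to a state where the field is $k$, flip both copies, and retrace the walk. The net effect is to flip just these two copies. Hence all preimages of a state are connected, and so is $\Lambda(F)$. The converse follows by projection. ∎

Soft variables behave like the facilitated spins of Fredrickson and Andersen [FA84]: they can move only next to a raised variable. We use a tree of them to carry a signal up to $\alpha$ and back down.

**Lemma 22.** *Connectivity is PSPACE-hard in the quadratic case.*

*Proof.* *Step 1: the network.* For each constraint $C$ of $\psi$, we choose an affine function $\ell_C$ that vanishes exactly when $C$ is violated. For an implication $a\to b$, take $h_1(1-a)+h_2b$. For a triple, take $h_1v_1+h_2v_2-(h_1+h_2)v_3$. For an extra index $0$, put $\ell_0=h_1(1-x_0)$. For each nonzero $h\in H$, choose $k_h\notin\{0,-h\}$.

Let $Q$ be the sum of $E$ and the following terms.

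- For each $C$, including $0$, there is a *trigger* $z_C$, with the term $z_C\ell_C$.
- For each $x_i$ and each $h\neq0$, there is a *coupler* $p_{i,h}$, with the term $p_{i,h}(hx_i+k_h)$.
- Call the triggers and couplers *guards*. For each guard $g$ and each $h\ne0$, there is a *leaf* $o_{g,h}$, with the term $h\,g\,o_{g,h}$.
- Build a binary tree on these leaves, with new variables as inner nodes. The two edges from an inner node to its children have weights $h_1$ and $h_2$. Join its root to a new parent $\beta$ with weight $h_2$, and join $\beta$ to a new root $\alpha$ with weight $h_1$. Each tree edge contributes its weight times the product of its endpoints.

The tree nodes are soft. The guards and the $x_i$ are hard. The field of each tree node attains the weight of any incident edge, so Lemma 21 applies.

*Step 2: negative instances.* Let all auxiliary variables be 0, and let $x$ lie in the component of $s$. Tree nodes have field 0 and guards have nonzero fields, so they are all frozen. The field of $x_i$ is its field in $E$, so $x$ stays in its component. Hence $\Delta(Q)$ is disconnected.

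*Step 3: all states with $\alpha=1$ are connected.* Call a variable *free* if every state with $\alpha=1$ is connected to the state obtained by changing only this variable.

When $\alpha=1$, the field of $\beta$ is $h_1$ or $h_1+h_2$, so $\beta$ is free. If a tree node has a free parent, we can set the parent so that the node's field is nonzero, flip the node, and restore the parent. By induction, all tree nodes below $\alpha$ are free.

The leaves of a guard can contribute any element of $H$ to its field. So we can make this field zero, flip the guard, and restore the leaves. Thus the guards are free. In the same way, the couplers make every $x_i$ free.

*Step 4: in a positive instance, every state reaches $\alpha=1$.* Suppose some tree node is 1, and take one of least depth. If it is not $\alpha$, its parent has field $h_1$, $h_2$ or $h_1+h_2$, and can be raised. Repeating this, we reach $\alpha=1$.

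If all tree nodes are 0 but some guard is 1, we can raise one of its leaves.

Finally, suppose all auxiliary variables are 0. If $x$ violates a constraint, we can raise its trigger. Otherwise we walk in $G(\psi)$ to $x_0=1$ and raise $z_0$.

So $\Delta(Q)$ is connected for positive instances. Lemmas 21 and 19 complete the reduction. ∎

This proves Theorem 10 and, by Lemmas 16 and 17, Theorem 8.

## 5 The Connectivity of Equations in Multi-Valued Variables

Now let the variables range over $D$. We consider systems of equations $t_j(x)=c_j$, where each $t_j$ is a $B$-circuit or $B$-formula with constants, and $c_j\in D$. Two solutions are adjacent if they differ in one variable.

**Theorem 23.** *Let $B$ be a finite set of operations on a finite set $D$ such that $\mathbf A=(D,B)$ generates a congruence modular variety.*

1. *If $\mathbf A$ is abelian, then for any number of equations, $st$-connectivity is in P and the diameter is at most $n$.*
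2. *Otherwise there is a constant $k$, depending on $B$, such that for systems of $k$ equations, $st$-connectivity is PSPACE-complete and the diameter can be $2^{\Omega(n)}$.*

*Both statements hold for circuits and for formulas.*

By contrast, satisfiability of any fixed number of equations is in P for supernilpotent algebras in congruence modular varieties, including all nilpotent groups [Aic19].

*Proof.* 1. By the term condition, whether changing $x_i$ from $a$ to $b$ preserves all $t_j$ does not depend on the other variables. This defines an equivalence relation on $D$ for each $i$, which we compute by evaluation. The components are products of equivalence classes.

2. Membership in PSPACE is clear. We construct systems in which each solution *asserts* a consistent set of Boolean literals, including at least one from every clause of a given formula. A step will affect the literals of at most one Boolean variable. If a path starts at a total assignment, then giving each variable its most recently asserted value projects it to a path of the formula that is no longer.

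In the lattice case, take a variable $u_\lambda$ for each literal, and let it assert $\lambda$ if $e(u_\lambda)=1$. Use the two equations
$$\bigwedge_C\bigvee_{\lambda\in C}e(u_\lambda)=1,\qquad\bigvee_i\bigl(e(u_{x_i})\wedge e(u_{\bar x_i})\bigr)=0,$$
written as balanced formulas. A flip is simulated by withdrawing one literal and then asserting its negation. Lemmas 2 and 3 give the claim.

It remains to treat the solvable, nonabelian case.

*Step 1: a disjunction.* Write $\mathrm{Cg}(u,u')$ for the congruence generated by a pair. Write $(u,u')\perp(v,v')$ if $[\mathrm{Cg}(u,u'),\mathrm{Cg}(v,v')]=0$. This relation is defined by the finitely many equations
$$t(u',v')=m\bigl(t(u',v),t(u,v),t(u,v')\bigr),\tag{1}$$
where $t$ ranges over the binary polynomial operations.

To see this, note that the pairs $(g(u),g(u'))$, with $g$ a unary polynomial operation, form a reflexive relation closed under all polynomial operations. Because of $m$, this relation is $\mathrm{Cg}(u,u')$. So the term condition reduces to
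$$t(u,v)=t(u,v')\Rightarrow t(u',v)=t(u',v')$$
for binary $t$, and this follows from (1). Conversely, let $c$ be the right side of (1). The operation
$$m\bigl(t(x,y),\,m(t(x,v),t(u,v),t(u,y)),\,c\bigr)$$
has value $c$ at $(u,v)$, $(u,v')$ and $(u',v)$, and value $t(u',v')$ at $(u',v')$. The term condition then yields (1).

Since $\mathbf A$ is nonabelian, some pair $(a_0,a_1)$ has $\gamma=\mathrm{Cg}(a_0,a_1)^*\neq1$. Choose it so that $\gamma$ is maximal. Call $u$ *admissible* if $u\,\gamma^*a_0$. Both $a_0$ and $a_1$ are admissible. Admissibility is defined by equations, since it says that $(a_0,u)\perp(v,v')$ for all $(v,v')\in\gamma$.

For admissible $u$ and $\varepsilon\in\{0,1\}$, the congruence $\mathrm{Cg}(a_\varepsilon,u)^*$ contains $\gamma$. By maximality it equals $\gamma$ or $1$. In the second case, we say that $u$ *asserts* $\varepsilon$. The element $a_\varepsilon$ asserts $\varepsilon$. No element asserts both values, since $(a_0,a_1)\notin1^*$. For admissible $u$, we obtain
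$$(a_\varepsilon,u)\perp(v,v')\iff u\text{ asserts }\varepsilon\ \text{ or }\ v\,\gamma\,v'.\tag{2}$$

*Step 2: a system with bounded occurrences.* Choose a maximal congruence $\gamma'\supseteq\gamma$ and a pair $(a,b)\notin\gamma'$. Put $\tau(v)=m(v,a,b)$. On the abelian quotient $\mathbf A/\gamma'$, this is a nonzero translation. Hence $(v,\tau(v))\notin\gamma$ for all $v$. Let $O\subseteq D$ be a cycle of $\tau$.

Take a marked formula $\psi=\phi^\vee$. Each variable occurs in at most three clauses, and we pad all clauses to three literals by repetition. Represent each $x_i$ by a variable $u_i$ that is required to be admissible. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, introduce variables $r_1,r_2,r_3$ and three *links*
$$r_1\,\gamma\,r_2,\qquad r_2\,\gamma\,r_3,\qquad r_3\,\gamma\,\tau(r_1).$$
Using (2), require for each $j$ that $\lambda_j$ is asserted or the $j$-th link holds. The three links cannot all hold, so every clause has an asserted literal.

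Any two links can be satisfied with values in $O$. So $s$ lifts to a solution with $u_i=a_{s_i}$ and all $r_j\in O$.

Paths lift as well. Suppose a flip of $x_i$ is about to falsify $\lambda_j$. Its clause has a literal $\lambda_l$ that is true before and after the flip. Links $j$ and $l$ share a variable that lies in no other link. While both literals are asserted, we change this variable within $O$ so that link $j$ holds. After doing this for all affected occurrences, we change $u_i$.

Finally, add two variables $r,r'$, and require that $x_0=1$ is asserted or $r\,\gamma\,r'$. Extend the lift of $s$ by $r=r'=a$ to get the start, and by $r=r'=b$ to get the target. The common $\gamma$-class of $r$ and $r'$ cannot change unless $x_0=1$ is asserted at some time. If $x_0=1$ can be reached, we go there, change $r$ and $r'$, and retrace the path. So the start and target are connected iff $x_0=1$ is reachable from $s$. By projection, their distance is at least the number of steps needed to reach it.

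*Step 3: a fixed number of equations.* So far we have equations $f=g$ of bounded size, and each variable occurs in boundedly many of them. Replace $f=g$ by the equations $m(f,g,o)=o$ for all $o\in D$. These are equivalent to $f=g$, as we see by taking $o$ to be the value of $g$.

For each $o$, greedily color the equations with right side $o$, using boundedly many colors, so that equations of the same color have disjoint variables. Combine the left sides of each color by a balanced tree of the operation $m(x,o,y)$, and require the result to be $o$. The element $o$ is neutral for this operation on both sides.

Every old solution therefore solves the new system. Changing one variable affects at most one term in each new equation. So a neighbor of an old solution solves the new system iff it solves the old one. Each old component is thus a component of the new system, and the results of Section 2 finish the proof. ∎

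## 6 Future Directions

We prescribed a single output value. If a set of accepting values is allowed, the hard side of Theorem 8 carries over. For the nonabelian algebras on the easy side, however, a path can then change the class of the output, and our algorithm no longer applies.

For multi-valued variables, Theorem 23 does not determine the least number of equations needed for hardness, and it does not treat global connectivity. The case of one equation over a finite nilpotent group is a natural place to start.

Finally, one would like to remove the assumption of congruence modularity. Finite monoids are especially interesting here, since their programs are the bounded-width branching programs. Corollary 9 gives hardness for every monoid containing a group whose commutator subgroup has at least three elements. We leave the remaining monoids open.
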